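\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hn}{\mathcal{H}^n}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On Lusin approximation of nonexpansive mappings and\\ strict proto-differentiability of monotone mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
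\noindent{\bf Abstract.} We prove that a Lipschitzian mapping from $\R^n$ to $\R^m$ coincides, on all but an arbitrarily small part of any set of finite measure, with a continuously differentiable mapping whose Lipschitz constant is not larger. Thus the classical approximation theorem of Federer and Whitney holds without any loss in the constant. We also determine exactly when such an approximation is possible on the whole space. It follows that every maximal monotone mapping agrees, on all but an arbitrarily small part of any piece of its graph with finite measure, with a maximal monotone mapping which is strictly proto-differentiable everywhere. No semismoothness is required. Finally, every monotone mapping has Lusin approximations, on sets of finite measure, by single-valued monotone mappings of class $C^1$.
}

\section{Introduction}

Strict proto-differentiability, a notion due to Poliquin and Rockafellar \cite{PolRo96}, is the set-valued counterpart of strict differentiability. Gfrerer \cite{Gfr24} proved that a closed-graph mapping has this property at a point exactly when, after a change of coordinates, its graph is locally that of a mapping which is strictly differentiable there. At such a point the usual generalized derivatives are all determined by one subspace and, under a condition on the dimension, metric regularity, strong metric regularity and strong metric subregularity coincide. One would therefore like to know how much of the graph consists of such points. Gfrerer and Outrata \cite{GfrOut24} showed that almost all of it does, provided that the mapping is graphically Lipschitzian and semismooth$^*$.

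The basic examples of graphically Lipschitzian mappings are the maximal monotone ones, and even for them semismoothness cannot be omitted. Let $S\subset\R$ be a measurable set such that both $S$ and its complement meet every interval in positive measure. Then $x\mapsto\int_0^x1_S(t)\dd t$ is maximal monotone and nowhere strictly proto-differentiable. What one can hope for is a theorem of Lusin type: the defect should be removable by changing a small part of the graph, \emph{without leaving the class of maximal monotone mappings}. We will show that this is true.

Through Minty's parametrization the question becomes one about a classical result of real analysis. By the theorem of Federer and Whitney \cite[3.1.16]{Fed69}, \cite{Whi51}, a Lipschitzian mapping $N:\R^n\to\R^m$ agrees with a $C^1$ mapping outside a set of arbitrarily small measure. The standard proof multiplies the Lipschitz constant by a dimensional factor, cf.\ \cite[Section 6.6]{EvGa15}. The factor can be brought close to one by applying Whitney's extension theorem to the difference between $N$ and a mollification of $N$. For monotonicity, however, no loss at all is admissible, and a loss cannot be repaired by rescaling, because this destroys the coincidence with $N$. Our main result, Theorem \ref{ThMain} together with Corollary \ref{CorMain}, removes the loss for all $n$ and $m$:
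\begin{quote}\em
If $N:\R^n\to\R^m$ is nonexpansive, $A\subset\R^n$ has finite measure and $\epsilon>0$, then there is a nonexpansive $C^1$ mapping which agrees with $N$ on $A$ outside a set of measure at most $\epsilon$. This holds for $A=\R^n$ and every $\epsilon>0$ if and only if $N$ is of class $C^1$ or is isometric on no line.
\end{quote}

The closest earlier results known to us concern convex functions. Azagra and Haj{\l}asz \cite{AzHa21} constructed convex Lusin approximations of class $C^{1,1}$ and identified lines in the graph as the only obstruction to a global approximation of class $C^{1,1}_{\rm loc}$; our dichotomy is modelled on theirs. Convex approximations of class $C^2$ were obtained by Azagra, Drake and Haj{\l}asz \cite{AzDrHa24} for strongly convex functions and by Goldstein and Haj{\l}asz \cite{GoHa25} in one variable. The last two results yield monotone $C^1$ approximations of the corresponding gradients. General monotone mappings have no potential, so maxima and convex envelopes are not at our disposal, and we assume no strong monotonicity either. Uniform approximation of scalar functions with the same Lipschitz constant and prescribed boundary values is studied in \cite{DeMu18}.

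The difficulty is that the problem is not local. If $N$ preserves the distance between two points, then every nonexpansive mapping which agrees with $N$ at these points agrees with it on the segment between them. Distances which are almost preserved produce similar constraints at all scales. We deal with them by adding a coordinate to the range. We construct a nonexpansive mapping $(F,\rho):\R^n\to\R^m\times[0,\infty)$, called a lift, which equals $(N,0)$ outside a small set, and then we mollify $F$ at $x$ with a radius proportional to $\rho(x)$. Discarding the extra coordinate compensates for the expansion caused by the varying radius. The lift is built one scale at a time on suitable long and thin ellipsoids. They play the part that Macbeath regions have in the cap coverings of convex geometry \cite{EwLaRo70} and are obtained by John's method \cite{Joh48}. The key to combining infinitely many scales is that each step lifts all but a tiny fraction of the set which it alters.

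Section 2 collects definitions and auxiliary facts. The lift at one scale is constructed in Section 3 and the main theorem is proved in Section 4. Section 5 contains the consequences for monotone mappings.

Vectors carry the Euclidean norm, also in product spaces, and matrices carry the operator norm. A mapping is nonexpansive if it is Lipschitzian with constant $1$. We write $\nabla f(x)$ for the Jacobian, $\B_r(x)$ for the open ball, $|A|$ for the Lebesgue measure and $\Hn$ for the $n$-dimensional Hausdorff measure, and we abbreviate $\{f\neq g\}:=\{x\mv f(x)\neq g(x)\}$. The letter $C$ denotes constants which depend only on $n$ and may change from line to line.

\section{Basic definitions and preliminary results}

\subsection{Strict proto-differentiability and monotone mappings}

A mapping $T:\R^n\tto\R^m$ is \emph{strictly proto-differentiable} at $\bar w\in\gph T$ if the sets $(\gph T-w)/t$ converge in the sense of Painlev\'e--Kuratowski as $t\downarrow0$ and $w\to\bar w$ in $\gph T$. The limit is then a subspace. It is the graph of both the graphical derivative $DT(\bar w)$ and the strict derivative $D_*T(\bar w)$, cf.\ \cite[Section 2.2]{Gfr24}.

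A mapping $T:\R^n\tto\R^n$ is \emph{monotone} if $\skalp{x^*-y^*,x-y}\geq0$ for all $(x,x^*),(y,y^*)\in\gph T$, and \emph{maximal monotone} if in addition it has no proper monotone extension. By Minty's theorem \cite{Min62}, see also \cite{AlAm99}, the formula
\begin{equation}\label{EqMinty}
\gph T=\Psi_N(\R^n),\qquad \Psi_N(u):=\tfrac12\big(u+N(u),u-N(u)\big),
\end{equation}
defines a bijection between maximal monotone mappings $T$ and nonexpansive mappings $N:\R^n\to\R^n$. We call $N$ the \emph{Cayley transform} of $T$. The mapping $\Psi_N$ is nonexpansive, its inverse is $(x,x^*)\mapsto x+x^*$, and $(I+T)^{-1}=\frac12(I+N)$.

\begin{lemma}\label{LemCayley}
A maximal monotone mapping is strictly proto-differentiable at every point of its graph if and only if its Cayley transform is of class $C^1$.
\end{lemma}
\begin{proof}
The two graphs correspond under a linear isomorphism, which preserves strict proto-differentiability. For a Lipschitzian mapping this property is the same as strict differentiability by \cite[Lemma 2.9]{Gfr24}. Strict differentiability at all points is equivalent to continuous differentiability, cf.\ \cite[Corollary 9.19]{RoWe98}.
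\end{proof}

\subsection{On the geometry of nonexpansive mappings}

On $\R^n\times\R^m$ we consider the projection $\pi(a,b):=a$, the quadratic form
\[q(a,b):=\norm{a}^2-\norm{b}^2\]
and the associated symmetric bilinear form $[\cdot,\cdot]$. For finitely many points $p_j$ and arbitrary reals $\alpha_j$ we have
\begin{equation}\label{EqVariance}
q\Big(\sum_j\alpha_jp_j\Big)=\Big(\sum_j\alpha_j\Big)\sum_j\alpha_jq(p_j)-\frac12\sum_{j,k}\alpha_j\alpha_kq(p_j-p_k),
\end{equation}
and in particular
\begin{equation}\label{EqSegment}
q\big((1-t)p+tp'-w\big)=(1-t)q(p-w)+tq(p'-w)-t(1-t)q(p-p').
\end{equation}
Let $N:\R^n\to\R^m$ be nonexpansive and put $z(y):=(y,N(y))$, so that $q(z(y)-z(y'))\geq0$ for all $y,y'$. We define the \emph{gap} of a point $p\in\R^n\times\R^m$ by
\[\gamma(p):=\sup_{y\in\R^n}\big(-q(p-z(y))\big).\]
In the monotone setting $\gamma+q$ is, up to normalization, the Fitzpatrick function \cite{Fit88}, and the following facts are familiar.

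\begin{lemma}\label{LemGap}
Let $p=(a,b)$ and $p'$ have finite gap and let $t\in[0,1]$. Then
\begin{enumerate}
\item[(i)] $\norm{b-N(a)}^2\leq\gamma(p)$, and $\gamma(p)=0$ if and only if $p\in\gph N$;
\item[(ii)] $\gamma((1-t)p+tp')\leq(1-t)\gamma(p)+t\gamma(p')+t(1-t)q(p-p')$;
\item[(iii)] $q(p-p')\geq-2\gamma(p)-2\gamma(p')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) take $y=a$ in the supremum and use that $N$ is nonexpansive. Statement (ii) follows from \eqref{EqSegment}, and (iii) follows from (ii) with $t=\frac12$ because $\gamma\geq0$.
\end{proof}

A mapping which is isometric on a segment or a line is affine there. An isometric line leaves no room for modifications; compare \cite[Proposition 1.10]{AzHa21}.

\begin{lemma}\label{LemRigid}
Let $N,G:\R^n\to\R^m$ be nonexpansive with $|\{G\neq N\}|<\infty$. If $N$ is isometric on some line, then $G=N$.
\end{lemma}
\begin{proof}
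The graph of $N$ contains a line $w_0+\R l$ with $l=(e,e')$ and $\norm{e}=\norm{e'}=1$. For $w\in\gph N$ and all $t\in\R$ we have $0\leq q(w-w_0-tl)=q(w-w_0)-2t[w-w_0,l]$, whence $[w-w_0,l]=0$. Thus $q(w+tl-w')=q(w-w')\geq0$ for all $w,w'\in\gph N$,and $w+tl\in\gph N$ by Lemma \ref{LemGap}(i). So $N$ is isometric on every line parallel to $e$. By Fubini's theorem, almost every such line contains points with $G=N$ arbitrarily far out in both directions. Between two such points $G$ is isometric, hence affine, hence equal to $N$. The assertion follows by continuity.
\end{proof}

The theorem of Kirszbraun and Valentine \cite{Kir34,Val45} states that a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. We need the following variant. The use of an auxiliary dimension to control the uniform distance is known, cf.\ \cite{Kop12}.

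\begin{lemma}\label{LemExt}
Let $N:\R^n\to\R^m$ be nonexpansive, $K\subset\R^n$, $P\subset\R^n\times\R^m$ and $\kappa,d,g\geq0$. Assume that
\[q(p-z(y))\geq\kappa^2,\quad q(p-p')\geq-2d^2,\quad \gamma(p)\leq g^2\qquad\forall p,p'\in P,\ y\in K.\]
Then there is a nonexpansive mapping $(\tilde N,R):\R^n\to\R^m\times[0,\infty)$ which equals $(N,0)$ on $K$, differs from $(N,0)$ by at most $\kappa+g$ everywhere, and satisfies $R(\pi p)\geq\kappa-d$ for all $p\in P$.
\end{lemma}
\begin{proof}
Let $(e_p)_{p\in P}$ be the standard basis of $\ell^2(P)$. On a subset of $\R^n\times\R\times\ell^2(P)$ consider the assignments
\begin{gather*}
(y,0,0)\mapsto(N(y),0),\ y\in K,\qquad (y,\kappa+g,0)\mapsto(N(y),0),\ y\in\R^n,\\
(a,0,de_p)\mapsto(b,\kappa),\ p=(a,b)\in P.
\end{gather*}
By the three assumptions no distance is increased, so this is a well-defined nonexpansive mapping. Extend it to the whole space, restrict the extension to $\R^n\times\{0\}\times\{0\}$ and replace its last component by the positive part. The asserted estimates follow by comparing $(y,0,0)$ with $(y,\kappa+g,0)$ and $(a,0,0)$ with $(a,0,de_p)$.
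\end{proof}

\subsection{On averaged Jacobians}

Fix a smooth even function $\phi\geq0$ on $\R^n$ with support in $\B_1(0)$ and integral $1$. For a Lipschitzian mapping $f$ and $s>0$ put
\[\nabla_sf(x):=\int\nabla f(x+su)\phi(u)\dd u.\]
This expression is continuous in $(x,s)$ and tends to $\nabla f(x)$ as $s\downarrow0$ for almost every $x$. Integration by parts shows that, for every constant vector $c$,
\begin{equation}\label{EqMoll}
\norm{\nabla_sf(x)}\leq\frac Cs\sup_{y\in\B_s(x)}\norm{f(y)-c}.
\end{equation}
We also use that two Lipschitzian mappings have the same Jacobian almost everywhere on the set where they agree.

\section{Lifting a nonexpansive mapping at one scale}

Throughout this section $N:\R^n\to\R^m$ is bounded and nonexpansive and $h>0$ is fixed. We first attach to every point a norm. On its unit ball the graph of $N$ is flat up to an error of order $h$, whereas far outside this ball distances are shortened by a definite amount.

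\begin{lemma}\label{LemJohn}
For every $x\in\R^n$ there are a Euclidean norm $\norm{\cdot}_x$ on $\R^n$, a point $\xi_x\in\R^n\times\R^m$ and a matrix $B_x\in\R^{m\times n}$ such that
\begin{equation}\label{EqJohn1}
\norm{\pi\xi_x-x}\leq h,\qquad \norm{v}_x\leq\frac{8n}h\norm{v}\quad\forall v\in\R^n,
\end{equation}
and such that, whenever $\norm{v}_x\leq1$, the point $p_x(v):=\xi_x+(v,B_xv)$ satisfies
\begin{equation}\label{EqJohn2}
|q(v,B_xv)|\leq h^2,\qquad q\big(z(y)-p_x(v)\big)\geq h^2\Big(\frac{\norm{y-x}_x}{8n}-3\Big)\quad\forall y\in\R^n.
\end{equation}
In particular $\gamma(p_x(v))\leq3h^2$.
\end{lemma}
\begin{proof}
Passing to $y\mapsto N(x+hy)/h$, we may assume that $x=0$ and $h=1$. Consider the problem of maximizing $\det H$ over $(H,b)\in\R^{n\times n}\times\R^m$ subject to
\begin{equation}\label{EqProgram}
\norm{Hy}+\norm{N(y)-b}^2\leq1+\norm{y}^2\quad\forall y\in\R^n.
\end{equation}
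Feasible pairs satisfy $\norm{b-N(0)}\leq1$ and $\norm{H}\leq2$. Since $N$ is bounded, $(\tau I,N(0))$ is feasible for small $\tau>0$. Hence there is a solution $(H,b)$ with $\det H>0$, and after a translation of the range we may assume that $b=0$.

Near this solution only indices $y$ from a fixed compact ball can give active or violated constraints. The constraint functions and their gradients with respect to $(H,b)$ are jointly continuous there, also at $y=0$. Thus John's multiplier rule \cite{Joh48} applies to the objective $\log\det H$. The multiplier of the objective is not zero, because the constraints are convex in $(H,b)$ and hold strictly at $(0,N(0))$. We obtain finitely many active indices $y_j$ and reals $c_j>0$ such that
\[\sum_jc_ju_j\hat u_j^T=I,\qquad\sum_jc_jN(y_j)=0,\]
where $u_j:=Hy_j$ and $\hat u_j:=u_j/\norm{u_j}$ (with $\hat u_j:=0$ if $u_j=0$). Put $w_j:=z(y_j)$ and $c:=\sum_jc_j>0$. Then $q(w_j)=\norm{u_j}-1$, taking the trace gives $\sum_jc_j\norm{u_j}=n$, and $\sum_jc_jw_j=(e,0)$ for some $e\in\R^n$. By \eqref{EqVariance},
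\[\norm{e}^2+\frac12\sum_{j,k}c_jc_kq(w_j-w_k)=c(n-c)\leq\frac{n^2}4.\]
All terms on the left are nonnegative. Hence $c\leq n$, $\norm{e}\leq n/2$ and $\sum_jc_j|q(w_j)|\leq2n$. If $|\alpha_j|\leq c_j/(2n)$ for all $j$, then another application of \eqref{EqVariance} yields
\begin{equation}\label{EqAlpha}
\sum_j|\alpha_j|\leq\frac12,\qquad\sum_j|\alpha_jq(w_j)|\leq1,\qquad\Big|q\Big(\sum_j\alpha_jw_j\Big)\Big|\leq\frac12+\frac1{16}\leq1.
\end{equation}
Assume in addition that all $\alpha_j\geq0$ and let $p:=\sum_j\alpha_jw_j$. We have $2[z(y),w_j]\leq q(z(y))+q(w_j)$, and $q(z(y))\geq\norm{Hy}-1$ by \eqref{EqProgram}. Therefore
\begin{equation}\label{EqAlpha2}
q(z(y)-p)\geq\Big(1-\sum_j\alpha_j\Big)q(z(y))-\sum_j\alpha_jq(w_j)+q(p)\geq\frac12\norm{Hy}-3.
\end{equation}
Now define
\[\norm{v}_x:=4n\norm{Hv},\qquad\xi_x:=\frac1{4n}\sum_jc_jw_j,\qquad(v,B_xv):=\sum_jc_j\skalp{\hat u_j,Hv}w_j.\]
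The last definition is consistent, since the first component of the sum is $H^{-1}\sum_jc_ju_j\hat u_j^THv=v$. The bounds on $e$ and $H$ give \eqref{EqJohn1}. If $\norm{v}_x\leq1$ then $|\skalp{\hat u_j,Hv}|\leq1/(4n)$, and \eqref{EqJohn2} follows from \eqref{EqAlpha} and \eqref{EqAlpha2}.
\end{proof}

We fix such data for every $x$; no regularity with respect to $x$ is needed. We call
\[\E_x:=\{y\in\R^n\mv\norm{y-x}_x\leq\tfrac12\}\]
the \emph{ellipsoid of $N$ at $x$ and scale $h$}.

\begin{lemma}\label{LemEll}
Let $x,x'\in\R^n$.
\begin{enumerate}
\item[(i)] If $\norm{v}_x\leq t\leq1$, then for all $y\in\R^n$ and $s>0$
\begin{gather}
\label{EqFlat}\norm{N(y+v)-N(y)-B_xv}\leq9\sqrt t\,(h+\norm{y-x}),\\
\label{EqHoelder}\norm{\nabla_sN(x+v)-\nabla_sN(x)}\leq C\sqrt t\,(1+h/s).
\end{gather}
\item[(ii)] If $\E_x\cap\E_{x'}\neq\emptyset$, then $q(\xi_x-\xi_{x'})\leq60h^2$.
\item[(iii)] If $q(\xi_x-\xi_{x'})\leq60h^2$, then $\norm{x'-x}_x\leq600n$.
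\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be any point with $\gamma(p)\leq3h^2$ and put $f(v):=q(p_x(v)-p)$. By Lemma \ref{LemGap}(iii) we have $f(v)\geq-12h^2$ for $\norm{v}_x\leq1$. Since $f(v)+f(-v)-2f(0)=f(0)+f(2v)-2f(v)=2q(v,B_xv)$, it follows that
\begin{align}
\label{EqHarn1}q(p_x(v)-p)&\leq2q(\xi_x-p)+14h^2&&\mbox{if }\norm{v}_x\leq1,\\
\label{EqHarn2}q(\xi_x-p)&\leq2q(p_x(v)-p)+14h^2&&\mbox{if }\norm{v}_x\leq\tfrac12.
\end{align}

ad (i): Let $t>0$, write $\xi_x=(a,b)$ and put $d:=h+\norm{y-x}$. Then $\norm{a-y}\leq d$ and, by Lemma \ref{LemGap}(i), $\norm{b-N(y)}\leq\sqrt3h+d\leq3d$. From $q(\xi_x-z(y))\leq d^2$ and \eqref{EqHarn1} we get $q(p_x(v/t)-z(y))\leq16d^2$. By Lemma \ref{LemGap}(ii) the point
\[(1-t)z(y)+tp_x(v/t)=\big(y+v+t(a-y),\ N(y)+B_xv+t(b-N(y))\big)\]
has gap at most $19td^2$. Hence, by Lemma \ref{LemGap}(i), the left-hand side of \eqref{EqFlat} is at most $\sqrt{19t}\,d+4td\leq9\sqrt t\,d$. To obtain \eqref{EqHoelder}, apply \eqref{EqMoll} to $N(\cdot+v)-N$ with $c=B_xv$.

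ad (ii): Let $x+v=x'+v'$ with $\norm{v}_x\leq\frac12$ and $\norm{v'}_{x'}\leq\frac12$. The first components of $p_x(v)$ and $p_{x'}(v')$ differ by at most $2h$, so $q(p_x(v)-p_{x'}(v'))\leq4h^2$. Applying \eqref{EqHarn2} at $x$ and then at $x'$ gives $q(\xi_x-p_{x'}(v'))\leq22h^2$ and $q(\xi_x-\xi_{x'})\leq58h^2$.

ad (iii): Let $p:=\frac12(\xi_x+\xi_{x'})$ and $y:=\pi p$. Then $q(p-z(y))\leq0$, and \eqref{EqSegment} yields
\[q(\xi_x-z(y))\leq\tfrac12q(\xi_x-\xi_{x'})-q(\xi_{x'}-z(y))\leq33h^2.\]
Thus $\norm{y-x}_x\leq288n$ by \eqref{EqJohn2}. Since $\norm{y-\frac12(x+x')}_x\leq8n$ by \eqref{EqJohn1}, the assertion follows.
\end{proof}

We can now lift an arbitrary bounded family of ellipsoids simultaneously. Note that the constant in the next statement does not depend on $\theta$.

\begin{proposition}\label{PropLift}
There is a constant $C_0\geq1$, depending only on $n$, with the following property. For every bounded set $X\subset\R^n$ and every $\theta\in(0,1)$ there are a finite set $X'\subset X$, Borel sets $Z\subset W\subset\R^n$ and a nonexpansive mapping $(\tilde N,R):\R^n\to\R^m\times[0,\infty)$ such that
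\begin{enumerate}
\item[(i)] the ellipsoids $\E_x$, $x\in X'$, are pairwise disjoint and $W\subset\bigcup_{x\in X'}\{y\mv\norm{y-x}_x\leq C_0\}$;
\item[(ii)] $(\tilde N,R)$ equals $(N,0)$ outside $W$ and differs from $(N,0)$ by at most $C_0h$ everywhere;
\item[(iii)] $R\geq h$ on $\E_x$ for every $x\in X$;
\item[(iv)] $R\geq\theta h$ on $W\setminus Z$, and $|Z|\leq n\theta|W|$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $X\neq\emptyset$. Put $\mu:=1/(2000n)$, $\Lambda:=40/\mu$ and $C_0:=8n(\Lambda+3)$. Consider the subsets of $X$ in which distinct points $x,x'$ always satisfy $q(\xi_x-\xi_{x'})>60h^2$. The corresponding ellipsoids are disjoint by Lemma \ref{LemEll}(ii), and $\E_x\supset\B_{h/(16n)}(x)$. Hence these subsets have bounded cardinality. Let $X'=\{x_1,\ldots,x_l\}$ be a maximal one, write $\xi_i:=\xi_{x_i}$ and set
\[W:=\{y\mv\min_iq(z(y)-\xi_i)<\Lambda h^2\},\qquad K:=\R^n\setminus W.\]
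Then (i) follows from \eqref{EqJohn2}. We construct two lifts satisfying (ii), the first one with $R\geq2h$ on the ellipsoids and the second one with $R\geq2\theta h$ on $W\setminus Z$. Their arithmetic mean has all the required properties.

\emph{First lift.} Let $x\in X$ and $\norm{u}_x\leq\frac12$. By maximality there is an index $i$ with $q(\xi_x-\xi_i)\leq60h^2$. By Lemma \ref{LemEll}(iii) the vector $v:=(u-\mu(x_i-x))/(1-\mu)$ satisfies $\norm{v}_x\leq1$. Consider the point
\[p:=(1-\mu)p_x(v)+\mu\xi_i.\]
Since $(1-\mu)(x+v)+\mu x_i=x+u$, we have $\norm{\pi p-(x+u)}\leq h$. By \eqref{EqHarn1} we have $q(p_x(v)-\xi_i)\leq134h^2$, and so \eqref{EqSegment} gives
\[q(p-z(y))\geq-3(1-\mu)h^2+\mu q(\xi_i-z(y))-134\mu h^2\quad\forall y\in\R^n.\]
Consequently $\gamma(p)\leq4h^2$, and $q(p-z(y))\geq36h^2$ for $y\in K$. Let $P$ be the set of all points $p$ obtained in this way. By Lemma \ref{LemGap}(iii) we may apply Lemma \ref{LemExt} with $\kappa=6h$, $d=3h$ and $g=2h$. The resulting lift satisfies (ii) and $R(x+u)\geq R(\pi p)-h\geq2h$.

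\emph{Second lift.} For $y\in W$ let $i(y)$ be the smallest index which minimizes $q(z(y)-\xi_i)$. We move the graph point $z(y)$ towards $\xi_{i(y)}$, in the spirit of Brehm's cone construction \cite{Bre81}:
\[p(y):=(1-\theta)z(y)+\theta\xi_{i(y)},\qquad P:=\{p(y)\mv y\in W\}.\]
For $y,y'\in W$ with $i=i(y)$ and $j=i(y')$ the choice of the indices gives
\[2[z(y)-z(y'),\xi_i-\xi_j]=q(z(y)-\xi_j)-q(z(y)-\xi_i)+q(z(y')-\xi_i)-q(z(y')-\xi_j)\geq0.\]
Expanding the quadratic form, we conclude that
\begin{equation}\label{EqSep}
q(p(y)-p(y'))\geq\theta^2q(\xi_i-\xi_j)\geq0,
\end{equation}
where the last inequality is strict if $i\neq j$. For $y\in W$ and $y'\in K$ we obtain from \eqref{EqSegment} that
\[q(p(y)-z(y'))\geq\theta\Lambda h^2-\theta(1-\theta)\Lambda h^2=\theta^2\Lambda h^2,\]
and $\gamma(p(y))\leq(\Lambda+3)h^2$ by Lemma \ref{LemGap}(ii). Lemma \ref{LemExt} with $\kappa=\theta\sqrt\Lambda\,h$, $d=0$ and $g=\sqrt{\Lambda+3}\,h$ provides a lift which satisfies (ii) and $R\geq2\theta h$ on $Y:=\pi P$. Since $R$ vanishes on $K$, we have $Y\subset W$. The set $Y$ is the union of the Borel sets
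\[(1-\theta)\{y\in W\mv i(y)=i\}+\theta\pi\xi_i,\qquad i=1,\ldots,l.\]
They are pairwise disjoint by \eqref{EqSep}, because $q(p-p')>0$ implies $\pi p\neq\pi p'$. Hence $|Y|=(1-\theta)^n|W|$, and $Z:=W\setminus Y$ has measure at most $n\theta|W|$.
\end{proof}

\section{Lusin approximation without loss in the Lipschitz constant}

The next proposition is the main step. It makes the Jacobian uniformly close to a continuous field on a given ball.

\begin{proposition}\label{PropStep}
Let $N:\R^n\to\R^m$ be nonexpansive and isometric on no line, let $\Omega\subset\R^n$ be a closed ball and let $\eta,\epsilon\in(0,1)$. Then there are a nonexpansive mapping $G:\R^n\to\R^m$ and a continuous function $\sigma:\R^n\to(0,\epsilon]$ such that $|\{G\neq N\}|\leq\epsilon$, $\sup\norm{G-N}\leq\epsilon$ and
\[\norm{\nabla G(x)-\nabla_{\sigma(x)}N(x)}\leq\eta\quad\mbox{for almost all }x\in\Omega.\]
\end{proposition}
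\begin{proof}
We prove the last estimate with $C\delta$ in place of $\eta$, for every $\delta>0$ which is sufficiently small in terms of $n$.

\emph{Step 1: Localization and parameters.} There are $D,\beta>0$ such that
\begin{equation}\label{EqNoLine}
\norm{N(x+v)-N(x-v)}\leq2D-\beta\quad\mbox{whenever }x\in\Omega,\ \norm{v}=D.
\end{equation}
Otherwise, by compactness, $N$ would be isometric on arbitrarily long segments with midpoint in $\Omega$, and thus on a line. Let $\Omega'$ be the closed $C_0D$-neighborhood of $\Omega$ and let $\Omega''$ be the open $1$-neighborhood of $\Omega'$. We will construct $G$ with $G=N$ outside $\Omega'$. Therefore we may assume that $N$ is bounded. Indeed, we can compose $N$ with the projection onto a ball containing $N(\Omega'')$, carry out the construction, and restore the original values outside $\Omega'$. The result is locally nonexpansive and hence nonexpansive.

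Put
\[t:=\delta^{12},\qquad\alpha:=\delta^{12n+1},\qquad\theta:=\delta^{12n+2},\qquad C_1:=(2C_0)^n.\]
For $r_0>0$ let $E_0$ be the set of all $y\in\Omega'$ such that $N$ is not differentiable at $y$ or $\norm{\nabla N(y)-\nabla_{r_0}N(y)}>\delta$. Fix $r_0$ so small that $2C_1|E_0|\leq\alpha\epsilon$, and define
\[h_0:=\min\{\delta r_0,\ \beta/23,\ \epsilon\},\qquad h_k:=\delta^{2k}h_0.\]

\emph{Step 2: Successive lifts.} We define sets $E_k$ and bounded nonexpansive mappings
\[\Phi_k=(F_k,\rho_k):\R^n\to\R^m\times[0,\infty),\]
starting from $E_0$ and $\Phi_0:=(N,0)$. Given $E_k$ and $\Phi_k$, let $\E_x^k$ be the ellipsoid of $\Phi_k$ at $x$ and scale $h_k$, and let
\[X_k:=\big\{x\in\Omega\mv\rho_k(x)\leq h_k,\ |E_k\cap\E_x^k|\geq\alpha|\E_x^k|\big\}.\]
Proposition \ref{PropLift}, applied to $\Phi_k$, $h_k$, $X_k$ and $\theta$, yields sets $X_k'$, $W_k$, $Z_k$ and a lift $(\tilde F_k,\tilde\rho_k,R_k)$. We set
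\[\Phi_{k+1}:=(1-\delta)\Phi_k+\delta\big(\tilde F_k,\max\{\tilde\rho_k,R_k\}\big),\qquad E_{k+1}:=E_k\cup Z_k.\]
The maximum is a nonexpansive function on $\R^2$. Hence $\Phi_{k+1}$ is nonexpansive, equals $\Phi_k$ outside $W_k$ and differs from $\Phi_k$ by at most $C_0\delta h_k$. Moreover,
\begin{equation}\label{EqUpdate}
\rho_{k+1}\geq(1-\delta)\rho_k+\delta R_k,\qquad\norm{\nabla F_{k+1}-\nabla F_k}\leq2\delta\,1_{W_k}\ \mbox{ almost everywhere}.
\end{equation}
The mappings $\Phi_k$ converge uniformly to a nonexpansive mapping $\Phi_\infty=(F,\rho)$, and
\begin{equation}\label{EqTail}
\sup\norm{\Phi_l-\Phi_k}\leq2C_0\delta h_k\leq h_k/2,\qquad k\leq l\leq\infty.
\end{equation}

We record two properties of the ellipsoids at stage $k$, where $\norm{\cdot}_x$ and $B_x$ refer to $\Phi_k$ and $h_k$. Let $x\in\Omega$ and $\norm{v}_x\leq1$. By \eqref{EqJohn2} and \eqref{EqFlat},
\[\norm{B_xv}\geq\norm{v}-h_k,\qquad\norm{\Phi_k(x\pm v)-\Phi_k(x)\mp B_xv}\leq9h_k.\]
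Together with \eqref{EqTail} this gives $\norm{N(x+v)-N(x-v)}\geq2\norm{v}-22h_0$. Thus $\norm{v}=D$ is excluded by \eqref{EqNoLine}, and the unit ball of $\norm{\cdot}_x$ lies in $\B_D(0)$. It follows that $\E_x^k\subset\Omega'$ and $W_k\subset\Omega'$. We also get $\rho_k(x+v)+\rho_k(x-v)\leq2\rho_k(x)+18h_k$. Since $\rho_k\geq0$, this shows that
\begin{equation}\label{EqLow}
\rho_k(x)\leq h_k\quad\Longrightarrow\quad\rho_k\leq20h_k\ \mbox{ on }\E_x^k.
\end{equation}

\emph{Step 3: The measure of the altered set.} By Proposition \ref{PropLift}(iii) and \eqref{EqUpdate}--\eqref{EqLow},
\begin{equation}\label{EqHeights}
\delta h_k/2\leq\rho\leq21h_k\quad\mbox{on }\E_x^k\mbox{ for every }x\in X_k.
\end{equation}
For $\delta<1/42$ these ranges are disjoint for different $k$. Hence the ellipsoids $\E_x^k$ with $k\geq0$ and $x\in X_k'$ are all pairwise disjoint. Using Proposition \ref{PropLift}(i),(iv) and the definition of $X_j$, we obtain
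\[\sum_{j\leq k}|W_j|\leq C_1\sum_{j\leq k}\sum_{x\in X_j'}|\E_x^j|\leq\frac{C_1}\alpha|E_k|\leq\frac{C_1}\alpha|E_0|+\frac{C_1n\theta}\alpha\sum_{j\leq k}|W_j|.\]
The sums are finite and $C_1n\theta/\alpha=C_1n\delta\leq\frac12$. Therefore
\begin{equation}\label{EqMeasure}
\sum_{j=0}^\infty|W_j|\leq2C_1|E_0|/\alpha\leq\epsilon.
\end{equation}

\emph{Step 4: Errors do not accumulate where the lift is low.} Let $y\in\Omega'\setminus E_k$ satisfy $\rho_k(y)\leq20h_k$. If $y\in W_j$ for some $j<k$, then $y\notin Z_j$. By Proposition \ref{PropLift}(iv), \eqref{EqUpdate} and $1-\delta\geq\delta$,
\[20h_k\geq\rho_k(y)\geq(1-\delta)^{k-j-1}\delta\theta h_j\geq\theta\delta^{-(k-j)}h_k,\]
which forces $k-j\leq12n+2$. So $y$ belongs to at most $12n+2$ of the sets $W_0,\ldots,W_{k-1}$. By \eqref{EqUpdate} and the definition of $E_0$,
\begin{equation}\label{EqGood}
\norm{\nabla F_k(y)-\nabla_{r_0}N(y)}\leq C\delta\quad\mbox{for almost all }y\in\Omega'\setminus E_k\mbox{ with }\rho_k(y)\leq20h_k.
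\end{equation}

\emph{Step 5: The averaged Jacobians of $F$.} First we observe that
\begin{equation}\label{EqLater}
\norm{\nabla_sF-\nabla_sF_k}\leq C\delta\quad\mbox{on }\R^n\mbox{ whenever }s\geq\delta^5h_k.
\end{equation}
Indeed, $F_{k+3}-F_k$ has Lipschitz constant at most $6\delta$, whereas $\sup\norm{F-F_{k+3}}\leq h_{k+3}\leq\delta s$, so that \eqref{EqMoll} applies. Now let $s_0:=\delta^3h_0$. We claim that
\begin{equation}\label{EqClaim}
\norm{\nabla_sF(x)-\nabla_{r_0}N(x)}\leq C\delta\quad\mbox{whenever }x\in\Omega,\ 0<s\leq s_0,\ \delta\rho(x)\leq s.
\end{equation}
Choose $k$ with $\delta^5h_k<s\leq\delta^3h_k$. Then $\rho(x)\leq\delta^2h_k$. Hence $\rho_k(x)\leq h_k$ by \eqref{EqTail} and $x\notin X_k$ by \eqref{EqHeights}. This means that $|E_k\cap\E_x^k|<\alpha|\E_x^k|$.

Let $V:=\{v\mv\norm{v}_x\leq t\}$, with the norm of stage $k$. Let $\omega$ be the distribution of $x+v+su$, where $v$ is uniformly distributed on $V$ and, independently, $u$ has density $\phi$. The density of $\omega$ is at most $1/|V|$, and $|V|=(2t)^n|\E_x^k|$. By \eqref{EqJohn1}, every $y$ in the support of $\omega$ satisfies $\norm{y-x}_x\leq t+8n\delta^3\leq\delta^2$ and thus belongs to $\E_x^k$. Consequently $\omega(E_k)\leq\alpha/(2t)^n\leq\delta$, and \eqref{EqLow} and \eqref{EqGood} yield
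\[\int\norm{\nabla F_k-\nabla_{r_0}N}\dd\omega\leq C\delta.\]
Averaging \eqref{EqHoelder} for $\Phi_k$ over $v\in V$ gives
\[\Big\|\nabla_sF_k(x)-\int\nabla F_k\dd\omega\Big\|\leq C\sqrt t\,(1+h_k/s)\leq C\delta.\]
Next, \eqref{EqHoelder} with $\delta^2$ and $r_0$ in place of $t$ and $s$ shows that $\norm{\nabla_{r_0}F_k(y)-\nabla_{r_0}F_k(x)}\leq C\delta$ on the support of $\omega$. Since $\norm{\nabla_{r_0}F_k-\nabla_{r_0}N}\leq Ch_0/r_0\leq C\delta$ by \eqref{EqMoll} and \eqref{EqTail}, we get
\[\int\norm{\nabla_{r_0}N(y)-\nabla_{r_0}N(x)}\dd\omega(y)\leq C\delta.\]
The last three displays and \eqref{EqLater} prove \eqref{EqClaim}.

\emph{Step 6: Mollification with variable radius.} Put $r:=\delta\rho$, $\sigma:=\max\{r,s_0\}$ and
\[M(x):=\int F(x+r(x)u)\phi(u)\dd u,\qquad G:=(1-\delta)M+\delta F.\]
Since $\phi$ is even and $(F,\rho)$ is nonexpansive, for all $x,x'$ we have
\begin{align*}
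\norm{M(x)-M(x')}^2&\leq\int\norm{x-x'+(r(x)-r(x'))u}^2\phi(u)\dd u\leq\norm{x-x'}^2+\delta^2(\rho(x)-\rho(x'))^2,\\
\norm{F(x)-F(x')}^2&\leq\norm{x-x'}^2-(\rho(x)-\rho(x'))^2.
\end{align*}
By convexity of the squared norm, $G$ is nonexpansive. Outside $\bigcup_kW_k\subset\Omega'$ we have $\rho=0$ and $G=F=N$, so $|\{G\neq N\}|\leq\epsilon$ by \eqref{EqMeasure}. From \eqref{EqTail} we obtain $\norm{G-N}\leq r+\norm{F-N}\leq h_0\leq\epsilon$ and $\sigma\leq\epsilon$.

On the open set where $r>0$, the chain rule and $\norm{\nabla r}\leq\delta$ give $\norm{\nabla G(x)-\nabla_{r(x)}F(x)}\leq3\delta$ almost everywhere. On the set where $r=0$ we have $G=F$, and thus $\nabla G(x)=\lim_{s\downarrow0}\nabla_sF(x)$ almost everywhere. If $x\in\Omega$ and $r(x)<s_0$, then by \eqref{EqClaim} all the matrices $\nabla_sF(x)$ with $s>0$ and $r(x)\leq s\leq s_0$ are within $C\delta$ of $\nabla_{s_0}F(x)$. In every case we conclude that $\norm{\nabla G(x)-\nabla_{\sigma(x)}F(x)}\leq C\delta$ for almost all $x\in\Omega$. It remains to apply \eqref{EqLater} with $k=0$ and $s=\sigma(x)$.
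\end{proof}

\begin{theorem}\label{ThMain}
Let $N:\R^n\to\R^m$ be nonexpansive and isometric on no line, and let $\epsilon>0$. Then there is a nonexpansive mapping $G:\R^n\to\R^m$ of class $C^1$ such that
\[|\{G\neq N\}|\leq\epsilon,\qquad\sup\norm{G-N}\leq\epsilon.\]
Given a closed ball $\Omega$, one can achieve in addition that, for every $x\in\Omega$, the matrix $\nabla G(x)$ has distance at most $\epsilon$ from the closed convex hull of the Jacobians of $N$ in $\B_\epsilon(x)$.
\end{theorem}
\begin{proof}
Let $\epsilon<1$ and $\eta_j:=2^{-j-1}\epsilon$, and let $\Omega_j$ be the closed $j$-neighborhood of $\Omega$. Starting from $N_0:=N$, apply Proposition \ref{PropStep} for $j=1,2,\ldots$ to $N_{j-1}$, $\Omega_j$, $\eta_j$ and a number $\epsilon_j\in(0,\eta_j]$. This yields a nonexpansive mapping $N_j$ and a continuous matrix field $A_j(x):=\nabla_{\sigma_j(x)}N_{j-1}(x)$, where $0<\sigma_j\leq\epsilon_j$, such that $\norm{\nabla N_j-A_j}\leq\eta_j$ almost everywhere on $\Omega_j$. By Lemma \ref{LemRigid} the mapping $N_j$ is again isometric on no line, so the construction can be continued.

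We choose $\epsilon_{j+1}$ so small that $\norm{A_j(y)-A_j(x)}\leq\eta_j$ for $x\in\Omega_{j-1}$ and $y\in\B_{\epsilon_{j+1}}(x)$. For such $x$ the matrix $A_{j+1}(x)$ is an average of $\nabla N_j$ over $\B_{\epsilon_{j+1}}(x)\subset\Omega_j$, and therefore
\[\norm{A_{j+1}-A_j}\leq2\eta_j\quad\mbox{on }\Omega_{j-1}.\]
Thus $A_j$ converges locally uniformly to a continuous field $A$, and $\nabla N_j\to A$ in $L^\infty_{\rm loc}$. The mappings $N_j$ converge uniformly to a nonexpansive mapping $G$. Its distributional Jacobian is $A$, so $G$ is of class $C^1$. Both $|\{G\neq N\}|$ and $\sup\norm{G-N}$ are at most $\sum_j\epsilon_j\leq\epsilon$. Finally, for $x\in\Omega$ we have $\norm{A(x)-A_1(x)}\leq2\sum_j\eta_j=\epsilon$, and $A_1(x)$ is an average of $\nabla N$ over $\B_\epsilon(x)$.
\end{proof}

\begin{corollary}\label{CorMain}
Let $N:\R^n\to\R^m$ be Lipschitzian with constant $L>0$.
\begin{enumerate}
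\item[(i)] For every set $A\subset\R^n$ of finite measure and every $\epsilon>0$ there is a bounded $C^1$ mapping $G:\R^n\to\R^m$ with $\sup\norm{\nabla G}\leq L$ and $|A\cap\{G\neq N\}|\leq\epsilon$.
\item[(ii)] The following statements are equivalent:
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a $C^1$ mapping $G$ with $\sup\norm{\nabla G}\leq L$ and $|\{G\neq N\}|\leq\epsilon$.
\item[(b)] $N$ is of class $C^1$, or $N/L$ is isometric on no line.
\end{enumerate}
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $L=1$. Statement (ii) follows from Theorem \ref{ThMain} and Lemma \ref{LemRigid}. For (i) choose a ball $\Omega$ with $|A\setminus\Omega|\leq\epsilon/2$ and compose $N$ with the projection onto a ball containing $N(\Omega)$. The composition is bounded and therefore isometric on no line. Apply Theorem \ref{ThMain} to it with $\epsilon/2$.
\end{proof}

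\section{Strict proto-differentiability of monotone mappings}

We call a line in $\R^n\times\R^n$ \emph{skew} if its direction $(d,d^*)$ satisfies $\skalp{d,d^*}=0$.

\begin{theorem}\label{ThMonotone}
Let $T:\R^n\tto\R^n$ be maximal monotone and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] For every Borel set $\Sigma\subset\gph T$ with $\Hn(\Sigma)<\infty$ there is a maximal monotone mapping $\tilde T$, strictly proto-differentiable at every point of its graph, such that $\Hn(\Sigma\setminus\gph\tilde T)\leq\epsilon$.
\item[(ii)] If $\gph T$ contains no skew line, then $\tilde T$ can be chosen such that
\[\Hn(\gph T\setminus\gph\tilde T)+\Hn(\gph\tilde T\setminus\gph T)\leq\epsilon,\qquad\sup\norm{(I+\tilde T)^{-1}-(I+T)^{-1}}\leq\epsilon.\]
\item[(iii)] If $\gph T$ contains a skew line, then $T$ itself is the only maximal monotone mapping $\tilde T$ with $\Hn(\gph T\setminus\gph\tilde T)<\infty$.
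\end{enumerate}
In the cases (i) and (ii) we have $DT(w)=D\tilde T(w)=D_*\tilde T(w)$ for $\Hn$-almost all $w\in\gph T\cap\gph\tilde T$.
\end{theorem}
\begin{proof}
Let $N$ be the Cayley transform of $T$. If $\tilde T$ is maximal monotone with Cayley transform $G$, then \eqref{EqMinty} gives
\[\gph T\setminus\gph\tilde T=\Psi_N(\{G\neq N\}),\qquad\gph\tilde T\setminus\gph T=\Psi_G(\{G\neq N\}).\]
For every Borel set $A\subset\R^n$ we have $2^{-n/2}|A|\leq\Hn(\Psi_N(A))\leq|A|$, and likewise for $G$. A direction $(e,e')$ in $\gph N$ corresponds to $(d,d^*)=\frac12(e+e',e-e')$, and $4\skalp{d,d^*}=q(e,e')$. Hence $\gph T$ contains a skew line if and only if $N$ is isometric on some line. In view of Lemma \ref{LemCayley}, the statements (i), (ii) and (iii) now follow from Corollary \ref{CorMain}(i) with $A=\Psi_N^{-1}(\Sigma)$, from Theorem \ref{ThMain} and from Lemma \ref{LemRigid}, respectively. At almost every $u$ with $G(u)=N(u)$ both mappings are differentiable with the same Jacobian. Then the two graphs have the same tangent cone at $\Psi_N(u)$, which proves the last assertion.
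\end{proof}

The graph of $\tilde T$ is a $C^1$ manifold, but it may have vertical tangents. If the exceptional set is measured in the domain rather than in the graph, these can be removed as well.

\begin{theorem}\label{ThSingle}
Let $T:\R^n\tto\R^n$ be monotone, let $A\subset\dom T$ be a measurable set of finite measure and let $\epsilon>0$. Then there is a monotone mapping $S:\R^n\to\R^n$ of class $C^1$ such that $T(x)=\{S(x)\}$ for all $x\in A$ outside a set of measure at most $\epsilon$.
\end{theorem}
\begin{proof}
A maximal monotone mapping has more than one value only on a null set, cf.\ \cite{AlAm99}. We may therefore assume that $T$ is maximal monotone, and it suffices to achieve $S(x)\in T(x)$ on $A$ outside a set of measure $4\epsilon$. Let $N$ be the Cayley transform of $T$. The resolvent $J:=\frac12(I+N)$ is nonexpansive and has range $\dom T$. Choose a closed ball $\Omega$ with $|A\setminus J(\Omega)|\leq\epsilon$. By Corollary \ref{CorMain}(i) there is a bounded nonexpansive $C^1$ mapping $G_0$ such that $K_0:=\{u\in\Omega\mv G_0(u)=N(u)\}$ satisfies $|\Omega\setminus K_0|\leq\epsilon$. Let
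\[V:=\{u\mv I+\nabla G_0(u)\mbox{ is singular}\}.\]
By Sard's theorem for $\frac12(I+G_0)$, the set $J(K_0\cap V)$ is null. Choose a compact set $K\subset K_0\setminus V$ with $|K_0\setminus(V\cup K)|\leq\epsilon$. Then $|A\setminus J(K)|\leq3\epsilon$, and we may assume that $K\neq\emptyset$.

We claim that for every $y\in V$ there is some $b\in\R^n$ with
\begin{equation}\label{EqStrict}
\norm{b-G_0(u)}<\norm{y-u}\quad\forall u\in K.
\end{equation}
Let $z$ and $\gamma$ refer to $G_0$. If the claim fails at $y$, then the convex function $b\mapsto\max_{u\in K}\big(-q((y,b)-z(u))\big)$ attains the minimal value $0$ at $G_0(y)$. By the optimality condition there are $u_j\in K$ and $\lambda_j>0$ such that
\[\sum_j\lambda_j=1,\qquad\sum_j\lambda_jG_0(u_j)=G_0(y),\qquad q(z(y)-z(u_j))=0.\]
Put $\bar z:=\sum_j\lambda_jz(u_j)$. By \eqref{EqVariance} there is a constant $\nu\geq0$ with $\sum_j\lambda_jq(w-z(u_j))=q(w-\bar z)+\nu$ for all $w$. The choice $w=z(y)$ gives $0=\norm{y-\pi\bar z}^2+\nu$, so $\bar z=z(y)$ and $\nu=0$. Now take $v\neq0$ with $\nabla G_0(y)v=-v$. Then, for $\tau\to0$,
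\[0\leq\lambda_1q(z(y+\tau v)-z(u_1))\leq q(z(y+\tau v)-z(y))=o(\tau^2).\]
For $\mu\in(0,1)$ and $y_\mu:=(1-\mu)y+\mu u_1$, Lemma \ref{LemGap}(i),(ii) implies that
\[G_0(y_\mu+(1-\mu)\tau v)=(1-\mu)G_0(y+\tau v)+\mu G_0(u_1)+o(\tau).\]
Hence $\nabla G_0(y_\mu)v=-v$. Letting $\mu\uparrow1$ we obtain $u_1\in V$, a contradiction. This proves the claim.

Let $y\in V$. By compactness of $K$, \eqref{EqStrict} persists with the same $b$ when $y$ is replaced by any point of some ball $\B_{2r}(y)$. By Kirszbraun's theorem there is a nonexpansive mapping which equals $G_0$ on $K$ and is constant on $\B_{2r}(y)$. After a projection, its values lie in a fixed ball containing the range of $G_0$. Countably many of the balls $\B_r(y)$, say $\B_{r_i}(y_i)$, $i=1,2,\ldots$, cover $V$. Apply Theorem \ref{ThMain} to the $i$-th mapping, with the closure of $\B_{r_i}(y_i)$ and the tolerance $\min\{2^{-i}\epsilon,r_i,\frac12\}$. We obtain uniformly bounded nonexpansive $C^1$ mappings $G_i$ with
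\[|K\cap\{G_i\neq G_0\}|\leq2^{-i}\epsilon,\qquad\norm{\nabla G_i}\leq\tfrac12\ \mbox{ on }\B_{r_i}(y_i).\]
Let $G:=\sum_{i\geq0}c_iG_i$ with positive weights $c_i$ of sum $1$. Then $G$ is bounded, nonexpansive and of class $C^1$, and $K':=\{u\in K\mv G(u)=N(u)\}$ satisfies $|A\setminus J(K')|\leq4\epsilon$.

Suppose that $\nabla G(u)v=-v$ for some $u$ and some $v\neq0$. Since all $\nabla G_i(u)$ have norm at most $1$, this forces $\nabla G_i(u)v=-v$ for every $i$. For $i=0$ we get $u\in V$, and then $\norm{\nabla G_i(u)}\leq\frac12$ for some $i$, which is impossible. Thus $\tilde J:=\frac12(I+G)$ is a local $C^1$ diffeomorphism. It is proper because $G$ is bounded, and so it is a diffeomorphism of $\R^n$ by Hadamard's theorem. The $C^1$ mapping $S:=\tilde J^{-1}-I$ has the graph $\Psi_G(\R^n)$ and is therefore monotone. For $u\in K'$ and $x=J(u)=\tilde J(u)$ we have $S(x)=u-x\in T(x)$.
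\end{proof}

\begin{remark}
\begin{enumerate}
\item The example from the introduction shows that the exceptional sets in Theorems \ref{ThMain}, \ref{ThMonotone} and \ref{ThSingle} cannot be required to be null sets.
\item Linear isomorphisms of the graph preserve strict proto-differentiability. Applying Theorem \ref{ThMonotone}(i) to $T-\lambda I$ or $T^{-1}-\lambda I$, one can therefore retain a given modulus of strong monotonicity, of hypomonotonicity or of cocoercivity exactly.
\item If $T$ is a subgradient mapping, we do not claim that $\tilde T$ or $S$ is one. The extensions furnished by Kirszbraun's theorem need not have symmetric Jacobians.
\end{enumerate}
\end{remark}

\end{document}
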